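\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{aspt}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\gM}{\mathcal{M}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\expl}{\operatorname{expl}}

\title{Myopic Exploration in Multitask Reinforcement Learning with Sample Complexity Linear in the Number of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multitask Reinforcement Learning (MTRL), diverse tasks can explore for one another by sharing their $\epsilon$-greedy policies. Xu, Xu, Jiang, Stone and Tewari (2024) bounded the sample complexity of this approach by $\tilde{\gO}(N^2H^2d^{\mathrm{BE}}d^{\mathrm{cover}}/\alpha^2)$, for $N$ tasks with horizon $H$ and myopic exploration gap $\alpha$. We replace $N^2$ by $N\min\{N,H\}$, so that the cost per task grows only logarithmically once $N>H$. We use the same regression oracle, the same exploration noise and a weaker diversity condition. What changes is the schedule: a task adopts a policy only after verifying an improvement, and new policies are shared first. We also prove three lower bounds. The original uniform schedule needs $\Omega(N^2/\alpha^2)$ episodes. The factor $N\min\{N,H\}H^2/\alpha^2$ is necessary for every policy-sharing schedule that treats an approximate regression oracle as a black box. At constant horizon, our bound is minimax optimal under our diversity condition among all algorithms, up to logarithmic factors.
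\end{abstract}

\section{Introduction}

A Reinforcement Learning (RL) agent is often trained on many tasks at once, such as the goals of a robot or the users of a service. Behavior learned for one task can then lead the agent to useful data for another. \citet{xu2024} made this precise. They showed that myopic exploration such as $\epsilon$-greedy, which can take exponentially many episodes on a single task, is sample-efficient when the task set is diverse and the tasks share their policies. Their algorithm needs only least-squares regression. It avoids the optimization over confidence sets on which optimistic algorithms such as GOLF \citep{jin2021} rely.

Their main theorem states that a near-optimal policy for each of $N$ tasks is found within
\begin{equation}\label{eq:old}
\tilde{\gO}\left(N^2H^2d^{\mathrm{BE}}d^{\mathrm{cover}}\,\frac{\ln\tilde c}{\tilde\alpha^2}\,\ln\frac1\delta\right)
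\end{equation}
episodes. Here $\tilde\alpha$ and $\tilde c$ quantify diversity, and $d^{\mathrm{BE}}$ and $d^{\mathrm{cover}}$ are the Bellman-Eluder and covering dimensions of the value class. We know of no better bound for this setting. According to \eqref{eq:old}, the cost \emph{per task} grows in proportion to $N$ even when $\tilde\alpha$ stays fixed. Diverse task sets tend to be large, which leads to the question of this paper:
\begin{center}
{\it How must the sample complexity of myopic exploration grow with the number of tasks?}
\end{center}

We show that {\it the growth is linear, provided that newly improved policies are shared first.} Data collected by a policy remain useful for as long as that policy is unchanged. Sharing therefore has to be paid for only once per policy change, and a simple acceptance test keeps the number of changes small.

Our main result, Theorem~\ref{thm:main}, gives the sample complexity
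\begin{equation}\label{eq:new}
\tilde{\gO}\left(N\min\{N,H\}\,H^2d^{\mathrm{BE}}\,\frac{d^{\mathrm{cover}}+\ln(1/\delta)}{\tilde\alpha^2}\right).
\end{equation}
Up to logarithms, this never exceeds \eqref{eq:old}, and it saves a factor $N/H$ when $N>H$. The tasks may have unrelated transitions. Three lower bounds complement the result. The uniform schedule of \citet{xu2024} does need quadratically many episodes (Theorem~\ref{thm:uniform}). No black-box schedule can remove the factor $\min\{N,H\}$ when the oracle is approximate (Theorem~\ref{thm:schedule}). At constant horizon, no algorithm of any kind improves on Theorem~\ref{thm:main} by more than logarithmic factors (Theorem~\ref{thm:minimax}). Related work, including the origin of the tools we use, is discussed in Appendix~\ref{app:related}.

\section{Problem Setup}

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, and $\tilde{\gO}$ hides logarithmic factors. For a function class $\gF$, $N_{\gF}(\rho)$ is the size of the smallest subset of $\gF$ that covers it at radius $\rho$ in the supremum norm.

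\subsection{Multitask Learning Scenario}
We work in the scenario of \citet{xu2024}. The task set $\gM$ consists of $N$ episodic MDPs with common states, actions, horizon $H$ and initial state $s_1$. Each task has its own transitions and deterministic rewards. Rewards are nonnegative and sum to at most $1$ in every episode. In each episode the learner picks a task and a policy, and observes one trajectory.

We write $\E^M_\pi$ for expectation under policy $\pi$ in task $M$, $J_M(\pi)$ for the expected return, and $J_M^*$ for its maximum. The \emph{sample complexity} $\mathcal C(\beta,\delta)$ is the total number of episodes needed to output a $\beta$-optimal policy for every task with probability at least $1-\delta$.

\subsection{Value Function Approximation}
Let $\gF=\gF_1\times\dots\times\gF_H$, where $\gF_h$ consists of $[0,1]$-valued functions of a state and an action,\footnote{\citet{xu2024} write the range as $[0,H]$, but their regression lemma uses the range $[0,1]$ of \citet{dann2022}.} and let $\gF_{H+1}=\{0\}$. For $g\in\gF$, let $\pi^g$ be the greedy policy under a fixed tie-breaking rule, and abbreviate $J_M(g)=J_M(\pi^g)$. The \emph{predicted value} of $g$ is $v(g)=\max_a g_1(s_1,a)$. The Bellman operator and the Bellman residual are
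\[
(\gT_h^Mw)(s,a)=\E^M\big[r_h+\max_{a'}w(s_{h+1},a')\mid s_h=s,a_h=a\big],\qquad \gE_h^Mg=g_h-\gT_h^Mg_{h+1}.
\]
Inside an expectation, $\gE_h^Mg$ is evaluated at $(s_h,a_h)$.

\begin{aspt}[Completeness]\label{aspt:complete}
$\gT_h^Mw\in\gF_h$ for all $M\in\gM$, $h\in[H]$ and $w\in\gF_{h+1}$.
\end{aspt}
Realizability follows by backward induction, so this is Assumption 1 of \citet{xu2024}. We also use their two complexity measures. The first is $\gN(\rho)=\sum_{h=1}^HN_{\gF_h}(\rho)N_{\gF_{h+1}}(\rho)$. The second is defined as follows.

\begin{defn}[Bellman-Eluder dimension \citep{jin2021}]\label{def:be}
Fix $M$ and $h$. A sequence $\pi_1,\dots,\pi_n$ of greedy policies of $\gF$ is \emph{$x$-independent} if for each $k$ there is a residual $z\in\{\gE_h^Mg:g\in\gF\}$ with $\sum_{i<k}(\E^M_{\pi_i}z)^2\le x^2$ and $|\E^M_{\pi_k}z|>x$. Let $d_{\mathrm{BE}}(\rho)$ be the largest length of such a sequence over all $M$, $h$ and $x\ge\rho$.
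\end{defn}

\subsection{Myopic Exploration Design}
An exploration map $\expl$ turns a greedy policy into a behavior policy. The main example is $\epsilon$-greedy, which at step $h$ plays a uniformly random action with probability $\epsilon_h$. Our upper bound holds for any map.

A \emph{profile} is a tuple $f=(f_M)_{M\in\gM}\in\gF^N$. The policy $\expl(f)$ draws $M$ uniformly from $\gM$ and follows $\expl(\pi^{f_M})$ for the whole episode.

\section{Multitask RL Algorithm with Prioritized Policy-Sharing}

Each task keeps a dataset $\gD_M$ of all episodes run on it. The algorithm accesses $\gF$ only through an oracle $\gQ$ for fitted Q-iteration.

\begin{defn}[Offline learning oracle]
For $\xi\ge0$, the oracle $\gQ$ is \emph{$\xi$-approximate} if $g=\gQ(\gD_M)\in\gF$ always satisfies $L_h(g_h,g_{h+1})\le\inf_{u\in\gF_h}L_h(u,g_{h+1})+\xi$ for all $h$, where
\[
L_h(u,w)=\sum_{\text{episodes in }\gD_M}\big(u(s_h,a_h)-r_h-\max_a w(s_{h+1},a)\big)^2 .
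\]
\end{defn}

\citet{xu2024} allow an approximate oracle and analyze the case $\xi=0$. In each round, their algorithm forms the profile $f=(\gQ(\gD_M))_M$ and runs $\expl(f)$ once on every task. For each task it returns the mixture of that task's $\epsilon$-greedy policies over all rounds. We call this algorithm \emph{uniform sharing}.

Algorithm~\ref{alg:main} instead keeps an \emph{incumbent} $f_M$ for each task, together with an estimate $\hat J_M$ of its return. When the oracle predicts a clearly higher value, the new function is given a \emph{trial} on its own task. It is accepted only if its measured return is higher. When no trial is due, the algorithm takes a \emph{sharing step}, in which it runs the least shared incumbent once and the uniform mixture once, each on a random task.

\begin{algorithm}[h]
\caption{MTRL with Prioritized Policy-Sharing}\label{alg:main}
\begin{algorithmic}[1]
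\State \textbf{Input:} task set $\gM$, oracle $\gQ$, map $\expl$, gap $\alpha$, trial length $m$, budget $T$
\State Set $\gD_M\gets\emptyset$ and $\hat J_M\gets-\infty$ for all $M$
\Statex \quad Every episode on $M$ is added to $\gD_M$, and $g_M=\gQ(\gD_M)$ is kept up to date.
\Loop{ (stop as soon as $T$ episodes have been collected)}
  \While{some $M$ has $v(g_M)>\hat J_M+\alpha/2$}
    \State Set $g\gets g_M$ and run $\pi^g$ on $M$ for $m$ episodes, with mean return $\hat J$ \Comment{Trial}
    \If{$\hat J>\hat J_M+\alpha/4$}
      \State $f_M\gets g$, \ $\hat J_M\gets\hat J$, \ $n_M\gets0$ \Comment{Accept}
    \EndIf
  \EndWhile
  \State Pick $M'$ with the smallest counter $n_{M'}$ and increase it by one \Comment{Sharing step}
  \State Run $\expl(\pi^{f_{M'}})$ once on a uniformly random task \label{line:priority}
  \State Run $\expl(f)$ once on a fresh uniformly random task \label{line:uniform}
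\EndLoop
\State \textbf{Return} $\pi^{f_M}$ for each $M$
\end{algorithmic}
\end{algorithm}

\paragraph{Connection to curriculum learning.} In a curriculum, the policy that has just been learned explores for the next task. The counters produce this effect without any knowledge of the order of the tasks. A newly accepted policy starts with counter zero, so it is offered to the other tasks until it has caught up with the older policies.

\section{Generic Sample Complexity Guarantee}

{\bf Motivating example.} Suppose that task $i$ pays a reward for passing two gates, $x_{i-1}$ and $x_i$, and that exploration noise passes a given gate with a tiny probability $q$. Once task $i$ is solved, its $\epsilon$-greedy policy solves task $i+1$ with probability $q$. Uniform sharing spreads its episodes over all $N^2$ pairs of a policy and a task, so it spends about $N^2/q$ episodes on each link of this chain. Only one policy is new, however, and offering that policy to all tasks costs about $N/q$ episodes.

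\subsection{Diversity Condition}

A profile $f$ is \emph{$\beta$-suboptimal} if $J_M(f_M)\le J_M^*-\beta$ for some $M$.

\begin{defn}[Diverse tasks]\label{def:diverse}
Let $\alpha\in(0,1]$. The set $\gM$ is \emph{$(\alpha,\beta)$-diverse} if every $\beta$-suboptimal profile $f$ has a \emph{witness} $(M,\tilde f,c)\in\gM\times\gF\times[1,\infty)$, meaning that
\begin{align}
J_M(\tilde f)-J_M(f_M)&\ge\alpha\sqrt c,\label{eq:gain}\\
\big(\E^M_{\pi^{\tilde f}}[\gE_h^Mg]\big)^2&\le c\,\E^M_{\expl(f)}\big[(\gE_h^Mg)^2\big]\quad\text{for all }g\in\gF,\ h\in[H].\label{eq:transfer}
\end{align}
It is \emph{strongly} $(\alpha,\beta)$-diverse if the witness can be chosen so that $\E^M_{\pi}[(\gE_h^Mg)^2]\le c\,\E^M_{\expl(f)}[(\gE_h^Mg)^2]$ for all $g$ and $h$ and for both $\pi=\pi^{\tilde f}$ and $\pi=\pi^{f_M}$.
\end{defn}

The Multitask Myopic Exploration Gap of $f$ \citep{xu2024} is the supremum of those $\alpha$ for which $f$ has a witness of the strong kind. A task set that is $(\tilde\alpha,\tilde c)$-diverse in their sense is therefore strongly $(\tilde\alpha(\beta)/2,\beta)$-diverse. By Jensen's inequality it is also $(\tilde\alpha(\beta)/2,\beta)$-diverse.

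\subsection{Sample Complexity Guarantee}

Given $\alpha$, $\delta\in(0,1)$ and $T$, set
\[
d=\max\Big\{1,\ d_{\mathrm{BE}}\Big(\frac{\alpha}{32H}\Big)\Big\},\qquad
\iota=3\xi+40+3\ln\frac{4NT\gN(1/T)}{\delta},\qquad
m=\Big\lceil\frac{64H\iota}{\alpha^2}\Big\rceil .
\]

\begin{thm}[Upper Bound for Sample Complexity]\label{thm:main}
Let Assumption~\ref{aspt:complete} hold, let $\gM$ be $(\alpha,\beta)$-diverse, and let $\gQ$ be $\xi$-approximate. If
\[
T\ge6000\,\kappa\,\frac{NH^2d\,\iota}{\alpha^2},\qquad\text{where }\kappa=\min\Big\{H,\ N\log_2\frac2\alpha,\ 1+\frac1{\alpha d}\Big\},
\]
then with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a $\beta$-optimal policy for every task.
\end{thm}

\citet{xu2024} assume the parametric growth rates $d_{\mathrm{BE}}(\rho)\le d^{\mathrm{BE}}\ln(1/\rho)$ and $\ln\gN(\rho)\le d^{\mathrm{cover}}\ln(1/\rho)$. Under these rates, with $\alpha=\tilde\alpha(\beta)/2$ and $\xi=\gO(d^{\mathrm{cover}})$, Theorem~\ref{thm:main} gives \eqref{eq:new}. The proof is in Appendix~\ref{app:upper}. It shows that each task accepts $\gO(Hd)$ functions, and that each of them needs to be shared for only $\gO(H^2\iota/\alpha^2)$ episodes \emph{in total over all tasks}.

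A full factor $N$ can be saved when the tasks differ only in their rewards.

\begin{cor}[Common transitions]\label{cor:common}
In Theorem~\ref{thm:main}, suppose that all tasks have the same transitions. Suppose also that the witnesses satisfy \eqref{eq:transfer} for the residuals of every task, as they do when the occupancy measures of $\pi^{\tilde f}$ are at most $c$ times those of $\expl(f)$. Define $d$ by letting $z$ in Definition~\ref{def:be} range over the residuals of all tasks. Then the theorem holds with $\kappa=\log_2(2/\alpha)$.
\end{cor}

\subsection{Comparing Uniform and Prioritized Sharing}

Both algorithms explore with nothing more than greedy policies of the oracle and the map $\expl$. Algorithm~\ref{alg:main} returns one greedy policy per task, with no mixing and no exploration noise. It does take a lower bound $\alpha$ on the gap as input, whereas uniform sharing needs such a bound only to choose $T$.

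The next result shows that a sharper analysis of uniform sharing could not have given \eqref{eq:new}. In all our lower bounds, Assumption~\ref{aspt:complete} holds and $\expl$ is $\epsilon$-greedy with $\epsilon_h=1/H$. Their proofs are in Appendix~\ref{app:lower}.

\begin{thm}[Uniform sharing is quadratic]\label{thm:uniform}
Let $N\ge2$ and $A\ge N^3$ be integers, and let $\alpha^2=2/(9AN)$. There is a set of $N$ tasks with $A$ actions, $H=3$, $d=1$ and $|\gF_h|\le N+1$ that is strongly $(\alpha,\beta)$-diverse for every $\beta>0$, and there is an exact oracle, with the following property. If $T\le N(N-1)/(6\alpha^2)$, then with probability at least $2/3$, uniform sharing fails to return $\frac12$-optimal policies.
\end{thm}

On the same instance and with the same oracle, Algorithm~\ref{alg:main} needs $\tilde{\gO}(N/\alpha^2)$ episodes.

\section{Lower Bounding Sample Complexity}

We next ask whether a better schedule could remove the factor $\min\{N,H\}$.

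\begin{defn}[Black-box schedule]
A \emph{black-box schedule} is a randomized algorithm that accesses $\gF$ only by calling $\gQ(\gD_M)$ on the current dataset of a task. In each episode it picks a task and runs $\pi^g$ or $\expl(\pi^g)$, for some $g$ returned earlier for any task. It outputs mixtures of such policies. Its choices may depend arbitrarily on all trajectories and all returned functions.
\end{defn}

Uniform sharing and Algorithm~\ref{alg:main} are black-box schedules, and so are their variants with adaptive task selection or learned mixture weights.

\begin{thm}[Lower bound for all schedules]\label{thm:schedule}
Let $N,H\ge4$, $\xi\ge1$ and $\alpha\le1/(10^3NH^4)$. There is a family of instances, each with a $\xi$-approximate oracle, that are strongly $(\alpha,\beta)$-diverse for every $\beta>0$ and satisfy $d\le6$ and $\ln\gN(\rho)=\gO(\ln(NH/\rho))$. On some instance of the family, any given black-box schedule has
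\[
\mathcal C\Big(\frac1{2H},\frac12\Big)=\Omega\left(\frac{N\min\{N,H\}H^2\xi}{\alpha^2}\right).
\]
\end{thm}

On this family $\iota=\tilde{\gO}(\xi)$. Theorem~\ref{thm:main} is therefore tight in $N$, $H$, $\xi$ and $\alpha$ simultaneously, up to logarithms. Our last result concerns the product of the two dimensions, and it also applies to algorithms that explore strategically.

\begin{thm}[Lower bound for all algorithms]\label{thm:minimax}
Let $N,D\ge1$ be integers and let $\alpha\le1/32$. There is a class $\gF$ and a family of $(\alpha,2\alpha)$-diverse sets of $N$ tasks, with $H=3$, $d=\gO(D\ln(1/\alpha))$ and $\ln|\gF|=\gO(D+\ln(1/\alpha))$, such that every algorithm has $\mathcal C(2\alpha,1/10)=\Omega(ND^2/\alpha^2)$ on some member of the family.
\end{thm}

\subsection{Discussions on Tightness}
Theorem~\ref{thm:schedule} uses the tolerance $\xi$ of the oracle, and it bounds the Bellman-Eluder dimension at the scale that appears in Theorem~\ref{thm:main}. We have not shown that the factor $\min\{N,H\}$ is needed for exact least squares. Theorem~\ref{thm:minimax} is proved under the hypothesis of Theorem~\ref{thm:main}, and we do not claim it under strong diversity. Finally, the two theorems use different instances, so we do not exhibit a single instance that attains all factors of \eqref{eq:new} at once.

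\appendix

\section{Related Works}\label{app:related}

\paragraph{Multitask RL.} The learning scenario, the policy-sharing idea and the diversity condition are due to \citet{xu2024}. Selective sharing of behavior has been studied in deep RL, for example by \citet{zhang2023}, who choose among the policies of all tasks using the current task's Q-function. For tabular tasks with common transitions and known rewards, \citet{chen2026} obtain the minimax rate, which is logarithmic in $N$. Their algorithm uses exploration bonuses and a shared model, neither of which is available here.

\paragraph{Myopic exploration.} \citet{dann2022} introduced the myopic exploration gap and proved upper and lower bounds for one task. Our analysis of line~\ref{line:uniform} follows their grouping by the value of $c$, as extended to many tasks by \citet{xu2024}. \citet{song2023} analyze fitted Q-iteration on a combination of offline and on-policy data. From them we take the separate treatment of overestimation and underestimation, and the use of a first moment on the left side of \eqref{eq:transfer}.

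\paragraph{Rare policy switches.} \citet{xiong2023} obtain $\tilde{\gO}(Hd)$ policy switches with an optimistic algorithm, under an eluder condition on individual state-action pairs. Our Lemma~\ref{lem:trials} needs neither optimism nor that condition. Bounding the number of updates through monotone improvement is classical \citep{kakade2002}. Our contribution is to tie the cost of sharing to the number of switches, together with the lower bounds. The three technical lemmas below are variants of known results and are credited where they appear.

\section{Generic Upper Bound for Sample Complexity}\label{app:upper}

Write $U=NH^2d\iota/\alpha^2$. There are at most $T$ trials, and the policy of each is fixed when it starts. By Hoeffding's inequality, all completed trials satisfy
\begin{equation}\label{eq:eval}
|\hat J-J_M(g)|\le\alpha/16,
\end{equation}
except with probability at most $2T\exp(-m\alpha^2/128)\le\delta/2$. Until Section~\ref{app:technical}, we work on the event that \eqref{eq:eval} and the conclusion of Lemma~\ref{lem:regression} both hold. This event has probability at least $1-\delta$.

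\begin{lem}\label{lem:trials}
Each task completes at most $55Hd$ trials and accepts at most $5/\alpha$ functions. Every acceptance after the first increases $J_M(f_M)$ by more than $\alpha/8$.
\end{lem}

\begin{proof}
Fix $M$. Every acceptance after the first raises $\hat J_M\in[0,1]$ by more than $\alpha/4$. Hence there are at most $1+4/\alpha\le5/\alpha$ acceptances, and the last claim follows from \eqref{eq:eval}.

If $g$ is computed after the trials of $g^1,\dots,g^k$ on $M$ are complete, Lemma~\ref{lem:regression} and Jensen's inequality give, for every $h$,
\begin{equation}\label{eq:pasttrials}
\sum_{i\le k}\big(\E^M_{\pi^{g^i}}[\gE_h^Mg]\big)^2\le\frac{\iota}{m}\le\frac{\alpha^2}{64H}.
\end{equation}
We will apply Lemma~\ref{lem:count} with $B=\alpha^2/(64H)$ and $\Delta=\alpha/16$, for which its bound equals $18Hd$.

\emph{Overestimation.} Say that the trial of $g$ \emph{overestimates} if $v(g)-J_M(g)\ge\alpha/16$. In that case $\sum_h|\E^M_{\pi^g}[\gE_h^Mg]|\ge\alpha/16$ by Lemma~\ref{lem:value}. Apply Lemma~\ref{lem:count} to these trials in order, pairing $\pi^g$ with the residuals of $g$. By \eqref{eq:pasttrials}, at most $18Hd$ completed trials overestimate. Every rejected trial is among them, because it has $v(g)>\hat J_M+\alpha/2$ and $J_M(g)\le\hat J_M+\alpha/4+\alpha/16$.

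\emph{Underestimation.} Let $f^1,f^2,\dots$ be the functions accepted for $M$. Consider an index $k$, other than the last, whose trial does not overestimate. Then
\[
J_M(f^{k+1})-v(f^k)>J_M(f^{k+1})-J_M(f^k)-\frac{\alpha}{16}>\frac{\alpha}{16}.
\]
Lemma~\ref{lem:value} gives $\sum_h|\E^M_{\pi^{f^{k+1}}}[\gE_h^Mf^k]|\ge\alpha/16$. Split these indices by parity, and pair $\pi^{f^{k+1}}$ with the residuals of $f^k$. If $i<k$ have the same parity, then $i+1<k$, so the trial of $f^{i+1}$ was complete before $f^k$ was computed. Thus \eqref{eq:pasttrials} applies, and by Lemma~\ref{lem:count} each parity contains at most $18Hd$ such indices.

Counting the last accepted function as well, there are at most $54Hd+1\le55Hd$ completed trials.
\end{proof}

Call a sharing step \emph{bad} if the profile of incumbents is $\beta$-suboptimal when the step begins. Since $\hat J_M$ starts at $-\infty$, every task has an incumbent before the first sharing step.

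\begin{lem}\label{lem:bad}
There are at most $935\,\kappa U$ bad sharing steps.
\end{lem}

\begin{proof}
Consider the beginning of a bad step, with profile $f$ and witness $(M,\tilde f,c)$, and let $g=g_M$. No trial is due, so $v(g)\le\hat J_M+\alpha/2\le J_M(f_M)+9\alpha/16$. By Lemma~\ref{lem:value}, \eqref{eq:gain} and $c\ge1$,
\begin{equation}\label{eq:missed}
\sum_h\big|\E^M_{\pi^{\tilde f}}[\gE_h^Mg]\big|\ge J_M(\tilde f)-v(g)\ge\alpha\sqrt c-\frac{9\alpha}{16}\ge\frac{\alpha\sqrt c}{4}.
\end{equation}
We count the bad steps in two ways.

\emph{Count from line~\ref{line:priority}.} Let $n$ be the smallest counter at this moment. Every current incumbent has been used in line~\ref{line:priority} at least $n$ times, and each of these episodes was run on $M$ with conditional probability $1/N$. Keeping only these episodes in Lemma~\ref{lem:regression}, we obtain
\[
n\,\E^M_{\expl(f)}\big[(\gE_h^Mg)^2\big]=\sum_{M'\in\gM}\frac nN\,\E^M_{\expl(\pi^{f_{M'}})}\big[(\gE_h^Mg)^2\big]\le\iota .
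\]
If $n\ge1$, then \eqref{eq:transfer} and \eqref{eq:missed} give $\alpha\sqrt c/4\le H\sqrt{c\iota/n}$. So $n\le16H^2\iota/\alpha^2$ at every bad step.

Charge the step to the incumbent whose counter it increases. That counter equals $n$, so each accepted function is charged at most $16H^2\iota/\alpha^2+1\le17H^2\iota/\alpha^2$ times. By Lemma~\ref{lem:trials}, the number of bad steps is at most
\[
\frac{17H^2\iota}{\alpha^2}\cdot N\min\Big\{55Hd,\frac5\alpha\Big\}=U\min\Big\{935H,\frac{85}{\alpha d}\Big\}.
\]

\emph{Count from line~\ref{line:uniform}.} By \eqref{eq:gain}, $c\le1/\alpha^2$. Group the bad steps by the witness task $M$ and the integer $i$ with $2^i\le c<2^{i+1}$. There are at most $2N\log_2(2/\alpha)$ groups. Index the steps of one group by $k$, with profiles $f^{(k)}$, witness policies $\tilde\pi_k$ and oracle outputs $g^k$. By \eqref{eq:transfer} and Lemma~\ref{lem:regression},
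\[
\sum_{j<k}\big(\E^M_{\tilde\pi_j}[\gE_h^Mg^k]\big)^2\le2^{i+1}\sum_{j<k}\E^M_{\expl(f^{(j)})}\big[(\gE_h^Mg^k)^2\big]\le2^{i+1}N\iota .
\]
By \eqref{eq:missed}, Lemma~\ref{lem:count} applies with $B=2^{i+1}N\iota$ and $\Delta=2^{i/2}\alpha/4$. The group therefore has at most $2Hd+128U\le130U$ steps, and there are at most $260N\log_2(2/\alpha)\,U$ bad steps in all.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.} We have $m\le65H\iota/\alpha^2$. The trials, including one that may be interrupted at the end, use at most $56NHd\,m\le3640U$ episodes. The bad steps use at most $1870\kappa U$ episodes. Since $\kappa\ge1$, the sum is less than $T$, so some sharing step is not bad. At that step every incumbent is $\beta$-optimal. By Lemma~\ref{lem:trials}, the returns of the incumbents never decrease afterwards. \qed

\paragraph{Proof of Corollary~\ref{cor:common}.} In the count from line~\ref{line:uniform}, group the steps by $i$ alone. At step $k$, use the residuals $\gE_h^{M_k}g^k$, where $M_k$ is the witness task of that step. Occupancy measures do not depend on the task, and \eqref{eq:transfer} holds for these residuals at the earlier steps by assumption. Lemma~\ref{lem:regression} for $M_k$ then gives the same $B$. The proof of Lemma~\ref{lem:count} applies unchanged to the enlarged set of residuals. There are thus at most $260\log_2(2/\alpha)\,U$ bad steps, and we conclude as above. \qed

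\subsection{Technical Lemmas}\label{app:technical}

\begin{lem}[Value difference; cf.\ \citealp{dann2022,song2023}]\label{lem:value}
For all $M$, $g\in\gF$ and $\pi$, we have $v(g)-J_M(\pi)\ge\sum_h\E^M_\pi[\gE_h^Mg]$, with equality for $\pi=\pi^g$.
\end{lem}
\begin{proof}
Telescoping gives $\sum_h\E^M_\pi[\gE_h^Mg]=v(g)-J_M(\pi)-\sum_h\E^M_\pi[\max_ag_h(s_h,a)-g_h(s_h,a_h)]$. The last sum is nonnegative, and it vanishes for the greedy policy.
\end{proof}

Given the history, episode $e$ of Algorithm~\ref{alg:main} runs a known policy $\pi_e$, possibly a mixture, on a task drawn from a known distribution $p_e$. This distribution is a point mass in a trial and is uniform in a sharing step. The next lemma adapts Lemma 4 of \citet{dann2022} to a randomly drawn task.

\begin{lem}[Regression]\label{lem:regression}
With probability at least $1-\delta/2$, for all $t\le T$, $M$ and $h$, the output $g=\gQ(\gD_M)$ after $t$ episodes satisfies
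\[
\sum_{e\le t}p_e(M)\,\E^M_{\pi_e}\big[(\gE_h^Mg)^2\big]\le\iota .
\]
\end{lem}
\begin{proof}
Fix $M$, $h$ and $(u,w)\in\gF_h\times\gF_{h+1}$, and let $z=u-\gT_h^Mw$. By completeness, $|z|\le1$. Put $X_e=p_e(M)\E^M_{\pi_e}[z^2]$. If episode $e$ is not run on $M$, let $Y_e=0$. Otherwise let
\[
\eta=r_h+\max_aw(s_{h+1},a)-(\gT_h^Mw)(s_h,a_h),\qquad Y_e=z^2-2z\eta,
\]
with $z$ evaluated at $(s_h,a_h)$. Then $\sum_{e\le t}Y_e=L_h(u,w)-L_h(\gT_h^Mw,w)$.

Given the task and everything up to $(s_h,a_h)$, the variable $\eta$ is centered and lies in an interval of length $1$. By Hoeffding's lemma, the conditional mean of $\exp(-Y_e)$ is at most $\exp(-z^2/2)\le1-z^2/3$. Averaging over the task and the trajectory gives
\[
\E[\exp(-Y_e)\mid\text{history}]\le1-X_e/3\le\exp(-X_e/3).
\]
So $\exp(\sum_{e\le t}(X_e/3-Y_e))$ is a nonnegative supermartingale. Apply Ville's inequality and a union bound. With probability at least $1-\delta/2$,
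\[
\sum_{e\le t}X_e\le3\sum_{e\le t}Y_e+3\ln\frac{2N\gN(1/T)}{\delta}
\]
for all $t$, $M$ and $h$, and all $(u,w)$ in minimal $1/T$-covers of $\gF_h$ and $\gF_{h+1}$.

Moving to the nearest pair in the covers changes $z$ and $\eta$ by at most $2/T$. It therefore changes $X_e$ by at most $4/T$ and $Y_e$ by at most $12/T$. The inequality thus holds for all $(u,w)$ once $40$ is added to its right side. For $(u,w)=(g_h,g_{h+1})$ we have $\sum_{e\le t}Y_e\le\xi$, because $\gT_h^Mg_{h+1}\in\gF_h$.
\end{proof}

\begin{lem}[Counting]\label{lem:count}
Fix $M$ and $\Delta\ge\alpha/16$. For $k\in[K]$, let $\pi_k$ be a greedy policy of $\gF$, and let $z_{k,h}$ be a residual of $M$ at step $h$. Suppose that, for all $k$ and $h$,
\[
\sum_{i<k}\big(\E^M_{\pi_i}z_{k,h}\big)^2\le B\qquad\text{and}\qquad\sum_{h'}\big|\E^M_{\pi_k}z_{k,h'}\big|\ge\Delta .
\]
Then $K\le2Hd+4H^2dB/\Delta^2$.
\end{lem}
\begin{proof}
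Write $x_{k,h}=|\E^M_{\pi_k}z_{k,h}|$. We first recall the bucket argument of \citet{russo2013} and \citet{jin2021}. Fix $h$ and $x\ge\Delta/(2H)\ge\alpha/(32H)$, and take $\lfloor B/x^2\rfloor+1$ empty buckets. Go through the indices $k$ with $x_{k,h}>x$ in order. By the first hypothesis, some bucket has $\sum_{i\in\text{bucket}}(\E^M_{\pi_i}z_{k,h})^2\le x^2$. Put $k$ in that bucket. Each bucket is an $x$-independent sequence, so $|\{k:x_{k,h}>x\}|\le(1+B/x^2)d$.

By the second hypothesis, $\sum_h\min\{x_{k,h},\Delta\}\ge\Delta$. Hence $\sum_h\int_{\Delta/(2H)}^{\Delta}\mathbf 1[x_{k,h}>x]\,\mathrm dx\ge\Delta/2$ for each $k$. Summing over $k$ gives
\[
\frac{K\Delta}2\le Hd\int_{\Delta/(2H)}^{\Delta}\Big(1+\frac B{x^2}\Big)\mathrm dx\le Hd\Big(\Delta+\frac{2HB}\Delta\Big).\qedhere
\]
\end{proof}

\section{Omitted Proofs for Lower Bounds}\label{app:lower}

The state spaces below are layered, and $\gF_h$ is defined on the states of step $h$. Rewards are zero unless stated otherwise, and the \emph{sink} is an absorbing state without reward. The first two constructions have $A$ actions, including a special action $\star$. Ties are broken in a fixed order in which $\star$ comes last.

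\subsection{Proof of Theorem~\ref{thm:uniform}}

\paragraph{Construction.} There are gates $x_0,\dots,x_N$. Those with even index are states of step $2$, and those with odd index are states of step $3$. Every action \emph{passes} $x_0$, and only $\star$ passes the other gates. Task $i\in[N]$ owns $x_{i-1}$ and $x_i$. From $s_1$ it moves to its even gate. Passing that gate leads to its odd gate, and passing the odd gate pays $1$. All other state-action pairs lead to the sink.

Let $\gF_1$ consist of the constants $0$ and $1$. For $h=2,3$, let $\gF_h$ consist of $0$ and, for each gate of step $h$, the indicator of passing that gate. Every backup is again of this form, so Assumption~\ref{aspt:complete} holds.

In a given task and step, the residuals vanish on reachable pairs, except at $s_1$ or on passing the task's own gate. There they do not depend on the action. Greedy policies have deterministic trajectories, so $d=1$.

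The oracle returns $0$ until the dataset contains a reward. From then on we call the task \emph{solved}, and the oracle returns its optimal Q-function. Both outputs have zero loss.

\paragraph{Diversity.} Let $q=1/(3A)$ be the probability that the noise plays $\star$ at a given step, and let $c=3N/(2q)=1/\alpha^2$. Given a suboptimal profile $f$, let $i$ be the first task with return $0$, and let $\tilde f$ be its optimal Q-function. The gain is $1=\alpha\sqrt c$.

Some greedy policy of the profile passes $x_{i-1}$: that of task $i-1$, or any of them if $i=1$. So $\expl(f)$ passes both gates of task $i$ with probability at least $\frac1N\cdot\frac23\cdot q=1/c$. It also follows $\pi^{f_i}$ throughout with probability at least $8/(27N)\ge1/c$. This proves both inequalities of strong diversity.

\paragraph{Hardness.} Call an episode \emph{double} if the noise plays $\star$ at both steps $2$ and $3$, which has probability $q^2$. A solved task's greedy policy plays $\star$ only at its own gates, and an unsolved task's greedy policy never plays it. Until the first double episode, the solved tasks therefore form a prefix $\{1,\dots,i\}$.

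For $i\ge1$, the prefix grows in a round only if the episode on task $i+1$ uses the policy of task $i$ and the noise plays $\star$ at $x_{i+1}$. This has probability at most $q/N$, and it must happen $N-1$ times. The number of rounds is $R\le T/N\le N(N-1)/(4q)$. By a union bound and Markov's inequality, task $N$ is solved with probability at most
\[
NRq^2+\frac{Rq}{N(N-1)}\le\frac1{12}+\frac14=\frac13 .
\]
If it is not solved, the policy returned for it has value $q^2<1/2$, while the optimal value is $1$. \qed

\subsection{Proof of Theorem~\ref{thm:schedule}}

The tasks are hallways with $K$ levels. Each level can be discovered only in one hidden task, through a rare side path that looks the same in all tasks. Set
\[
K=\Big\lfloor\frac{\min\{N,H\}}4\Big\rfloor,\quad\Delta=\frac1K,\quad p=\frac{96\alpha^2}{\Delta^2},\quad n_0=\frac{\xi H^2}{4\Delta^2},\quad T_0=\frac{KNn_0}{800p},\quad A=\lceil6HT_0\rceil+2 .
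\]
Then $T_0=\Theta(N\min\{N,H\}H^2\xi/\alpha^2)$. The bound on $\alpha$ gives $p\le1/(2N)$, and so $(1-p)^K\ge1/2$. We identify the tasks with $[N]$. An instance is indexed by an injection $\sigma:[K]\to[N]$.

\paragraph{Tasks.} For $k\in[K]$, step $k+1$ has a hallway state $L_k$ and side states $Z_{k,i}$ for $i\in[N]$. Each of the steps $k+2,\dots,H$ has a copy of the corridor states $C_{k,i}$ for $i\in[N]$.

In task $j$, \emph{entering level $k$} means moving to $Z_{k,j}$ with probability $p$ and to $L_k$ otherwise. Entering level $K+1$ means moving to the sink. The dynamics of task $j$ are as follows.
\begin{itemize}
\item At $s_1$, every action enters level $1$.
\item At $L_k$, actions other than $\star$ lead to the sink. If $j\ne\sigma(k)$, then $\star$ pays $\Delta$ and enters level $k+1$. If $j=\sigma(k)$, then $\star$ leads to $C_{k,j}$.
\item At $Z_{k,i}$ with $i\ne\sigma(k)$, every action leads to $C_{k,i}$. At $Z_{k,\sigma(k)}$, every action acts as $\star$ does at $L_k$.
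\item A corridor state leads to its next copy, and it pays $\Delta$ at step $H$.
\end{itemize}
Returns are at most $K\Delta=1$. Note that in task $j$, the reachable side state $Z_{k,j}$ leads to $C_{k,j}$ whether or not $j=\sigma(k)$.

\paragraph{Function class.} A function $u\in\gF_h$ is zero at the sink and at $(L_k,a)$ for $a\ne\star$. Outside the hallway states it does not depend on the action. On the states present at step $h$, it is subject only to the following conditions.
\begin{enumerate}[label=(\roman*)]
\item $u(s_1)\in[0,1]$.
\item The values $u(Z_{k,i})$, $i\in[N]$, lie in $[0,(K-k+1)\Delta]$, and all but at most two of them are equal. Moreover $u(L_k,\star)=u(Z_{k,\sigma(k)})$.
\item Corridor values lie in $[0,\Delta]$. For some $\ell\in\{0,\dots,K\}$, those with $k\le\ell$ equal $\Delta$, and all but at most one of the others are equal.
\end{enumerate}
A backup copies the corridor values of the next step, or equals $\Delta$ on the corridors at step $H$, so it satisfies (iii). At $Z_{k,i}$ with $i\ne\sigma(k)$ it copies the value of $C_{k,i}$. At $Z_{k,\sigma(k)}$ and at $(L_k,\star)$ it takes a common value of at most $\Delta+(K-k)\Delta$. So it satisfies (ii), and (i) is immediate. Hence Assumption~\ref{aspt:complete} holds.

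Each $\gF_h$ is a union of $\mathrm{poly}(N,H)$ families with at most five bounded parameters. Therefore $\ln\gN(\rho)=\gO(\ln(NH/\rho))$.

\paragraph{Bellman-Eluder dimension.} Fix a task and a step $h$. With probability at least $1-Kp$, a greedy policy meets no side state, and its trajectory is then deterministic. At step $h$, this trajectory is of one of three types: it is at $(L_{h-1},\star)$ (or at $s_1$ if $h=1$), it is in the unique corridor reachable directly from the hallway, or it is at a pair where all residuals vanish.

Residuals lie in $[-1,1]$. Two policies of the same type thus give mean residuals that differ by at most $4Kp=384K^3\alpha^2\le\frac14\cdot\frac{\alpha}{32H}$. Suppose that an $x$-independent sequence with $x\ge\alpha/(32H)$ contains three policies of one type. The residual chosen for the third has mean above $3x/4$ in absolute value under each of the other two. This is impossible, since $2(3x/4)^2>x^2$. Hence $d\le6$.

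\paragraph{Diversity.} The \emph{level} of $g\in\gF$ is the largest $\ell$ such that $\pi^g$ plays $\star$ at $L_1,\dots,L_\ell$. All levels $0,\dots,K$ occur in $\gF$. Put $K_j=k$ if $j=\sigma(k)$, and $K_j=K$ if $j$ is outside the image of $\sigma$. In task $j$, raising the level from $\ell$ to $\ell+1\le K_j$ gains at least $(1-p)^K\Delta\ge\Delta/2$. The optimal levels are those that are at least $K_j$.

Let $c=24/p$, so that $\alpha\sqrt c=\Delta/2$ and $c\ge4N$. Since $(1-1/H)^H\ge1/4$, the policy $\expl(f)$ follows any given greedy policy of the profile throughout with probability at least $1/(4N)$. The inequality of strong diversity therefore holds for all these policies.

Given a suboptimal profile $f$, let $j$ be a suboptimal task of smallest level, and call this level $\ell$. Then $\ell<K$. If some $f_i$ has level above $\ell$, then $(j,f_i,c)$ is a witness.

Otherwise, every task $i$ with $K_i>\ell$ has level exactly $\ell$. These tasks include $j^*=\sigma(\ell+1)$ and the at least $3N/4$ tasks outside the image of $\sigma$. So $\expl(f)$ follows a policy of level $\ell$ throughout with probability at least $1/8$. Take $\tilde f$ of level $\ell+1$. In task $j^*$, its trajectory differs from that of level $\ell$ only by playing $\star$ at $L_{\ell+1}$ and then moving along $C_{\ell+1,j^*}$. Every residual takes the same values on this path as on the path through $Z_{\ell+1,j^*}$, which a policy of level $\ell$ takes with probability $(1-p)^\ell p\ge p/2$. Thus every residual $z$ of task $j^*$ satisfies
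\[
\E^{j^*}_{\pi^{\tilde f}}[z^2]\le8\Big(1+\frac2p\Big)\E^{j^*}_{\expl(f)}[z^2]\le c\,\E^{j^*}_{\expl(f)}[z^2],
\]
and $(j^*,\tilde f,c)$ is a witness. In both cases the witness is of the strong kind.

\paragraph{Oracle.} Let $\lambda_h=\Delta\max\{0,(2h-2-H)/H\}$. Then $\lambda_{H+1}=\Delta$, consecutive terms differ by at most $2\Delta/H$, and $\lambda_{k+2}=0$ for all $k\le K$. Call a pair $(k,j)$ \emph{saturated} if $Z_{k,j}$ occurs more than $n_0$ times in $\gD_j$.

Given $\gD_j$, let $\ell$ be the largest $k$ for which $(L_k,\star)$ occurs in it, or $0$ if there is none. Working backward in $h$, the oracle assigns the following values.
\begin{itemize}
\item Corridors with $k\le\ell$ get $\Delta$. So does $C_{\ell+1,j}$ if $(\ell+1,j)$ is saturated. All other corridors get $\lambda_h$.
\item $Z_{k,j}$ gets the value of $C_{k,j}$ at the next step.
\item If $j=\sigma(k)$, then $(L_k,\star)$ gets the value of $Z_{k,j}$. Otherwise it gets the mean of its regression targets in $\gD_j$, or $0$ if there are none.
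\item Each $Z_{k,i}$ with $i\ne j$ gets the value of $(L_k,\star)$.
\item $s_1$ gets the mean of its targets, or $0$ if there are none.
\end{itemize}
The result lies in $\gF$. The loss is a sum over visited states, and the only corridors visited are $C_{k,j}$ with $k\le\ell+1$. Every term is as small as any member of $\gF_h$ can make it, except the term of an unsaturated $C_{\ell+1,j}$. That term is at most $n_0(2\Delta/H)^2=\xi$. So the oracle is $\xi$-approximate.

Because $\lambda_{k+2}=0$, the oracle also has the following property.
\begin{quote}
$(*)$ Suppose that $(L_k,\star)$ occurs in no dataset and that $(k,\sigma(k))$ is not saturated. Then every output is $0$ at $(L_{k'},\star)$ for all $k'\ge k$. Moreover, the outputs are those the rules would give if no task were equal to $\sigma(k')$ for any $k'\ge k$.
\end{quote}

\paragraph{Hardness.} Draw $\sigma$ uniformly and run a black-box schedule for $T\le T_0$ episodes. Except with probability $HT/A\le1/6$, the run can be coupled to one in which the noise never plays $\star$. We analyze the latter run.

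Let $\tau_0=0$, and let $\tau_k$ be the episode in which $(k,\sigma(k))$ becomes saturated, or $\infty$ if it never does. By $(*)$ and induction on the episodes, no episode up to and including $\tau_k$ plays $\star$ at $L_k$. In particular, none of them enters level $k+1$.

These episodes also coincide with those of a \emph{reference run}, which uses the same random seed but has no task equal to $\sigma(k')$ for any $k'\ge k$. Given $\sigma(1),\dots,\sigma(k-1)$, the reference run is independent of $\sigma(k)$, and $\sigma(k)$ is uniform on at least $3N/4$ tasks. Call level $k$ \emph{lucky} if $\sigma(k)$ is among the first $\lfloor N/40\rfloor$ tasks $j$ for which $(k,j)$ becomes saturated in the reference run. This has probability at most $1/30$. By Markov's inequality, more than $K/2$ levels are lucky with probability at most $1/15$.

Let $X$ be the number of episodes $e\le T$ that visit a side state of the level $k$ for which $\tau_{k-1}<e\le\tau_k$. This level is determined by $\sigma$ and the history before episode $e$, so $\E X\le pT$. If level $k$ is not lucky and $\tau_k\le T$, then more than $N/40$ pairs $(k,j)$ are saturated by episode $\tau_k$. All of their visits up to that episode come after $\tau_{k-1}$, so they contribute at least $Nn_0/40$ to $X$. It follows that
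\[
\Pr(\tau_K\le T)\le\frac1{15}+\Pr\Big(X\ge\frac{KNn_0}{80}\Big)\le\frac1{15}+\frac{80pT}{KNn_0}\le\frac16 .
\]

Returning to the original run, there is a $\sigma$ for which, with probability at least $2/3$, no returned function has a greedy policy that plays $\star$ at $L_K$. Every permitted output then plays $\star$ there with probability at most $1/A$. On a task outside the image of $\sigma$, it loses at least $(1-p)^K(1-1/A)\Delta\ge\Delta/4\ge1/H$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

We add a hidden shortcut to a linear bandit on the hypercube. The shortcut makes the tasks diverse but is too hard to find. The bandit itself is handled by the standard coordinate-wise testing argument \citep[Chapter 24]{lattimore2020}.

\paragraph{Construction.} Let $\gamma=8\alpha\le1/4$, $b=1/2+\gamma$ and $W=\lceil20(D^2/\gamma^2+1)\rceil$. Actions are pairs $(x,y)\in\{\pm1\}^D\times[W]$. Task $M$ has hidden parameters $(\theta_M,y_M)$ in the same set.

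At $s_1$, actions with $y=y_M$ lead to the \emph{shortcut} state, and all others lead to the \emph{bandit} state. From the shortcut state, the winning state is reached with probability $b$. From the bandit state, it is reached with probability $1/2+\gamma\langle x,\theta_M\rangle/D$. Otherwise the next state is the sink. The winning state pays $1$ at step $3$. Thus $J_M^*=b$, and no policy loses more than $2\gamma$.

Let $\gF_3$ contain only the reward function. Let $\gF_2$ contain the winning probabilities for each of the $2^D$ values of $\theta$. Let $\gF_1$ contain the constant $b$ and the functions $b\,\mathbf 1[y=y']$ for $y'\in[W]$. Every member of $\gF_2$ has maximum $b$ at both states, so its backup is the constant $b$. Hence Assumption~\ref{aspt:complete} holds, and $\ln|\gF|=\gO(D+\ln(1/\alpha))$.

The residuals at step $1$ are $0$ and $-b\,\mathbf 1[y\ne y']$. An independent sequence at this step has length at most $2$, because all predecessors of a policy must share one value of $y$ that differs from its own. At step $2$ the residuals are linear in $D$ dimensions, with features and parameters of norm at most $1$. Such a class has eluder dimension $\gO(D\ln(1/\rho))$ at scale $\rho\le1/2$ \citep{russo2013}. The residuals at step $3$ vanish. Hence $d=\gO(D\ln(1/\alpha))$.

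\paragraph{Diversity.} Suppose that $f_M$ loses at least $2\alpha$. Take $c=4$ and any $\tilde f$ with $\tilde f_1=b\,\mathbf 1[y=y_M]$. Its greedy policy is optimal, which gives \eqref{eq:gain}. On its trajectory the residuals vanish at steps $2$ and $3$. A nonzero residual at step $1$ is at most $b$ in absolute value, and its second moment under $\expl(f)$ is at least $\frac13(1-1/W)b^2\ge b^2/4$. This gives \eqref{eq:transfer}.

\paragraph{Hardness.} Draw all parameters independently and uniformly. Suppose that an algorithm succeeds with probability $9/10$ after $T\le ND^2/(11000\gamma^2)$ episodes. Some task $M$ receives at most $T/N$ episodes in expectation. Stop the algorithm, with an arbitrary output, if it asks for more than $n=10T/N$ episodes on $M$. By Markov's inequality it still succeeds on $M$ with probability at least $4/5$. Since $2\alpha=\gamma/4$, its expected loss on $M$ is at most $\gamma/4+2\gamma/5=0.65\gamma$.

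Now remove the shortcut from $M$, and continue to measure loss relative to $b$. Flipping one coordinate of $\theta_M$ changes the winning probability of any action by $2\gamma/D$, within $[1/4,3/4]$. The KL divergence per episode on $M$ is thus at most $22\gamma^2/D^2$. By the chain rule and Pinsker's inequality, the two runs have total variation distance at most $\sqrt{11n\gamma^2/D^2}\le1/10$. Each coordinate of the vector $x$ that the output policy plays at the bandit state is therefore wrong with probability at least $0.45$. The loss is $2\gamma$ times the fraction of wrong coordinates, so its expectation is at least $0.9\gamma$.

The run without the shortcut is independent of $y_M$. It plays $y_M$ at $s_1$, in its episodes on $M$ or in one execution of the output policy, with probability at most $(n+1)/W\le1/20$. Outside this event, the runs with and without the shortcut agree. The true expected loss is therefore at least $0.9\gamma-2\gamma/20=0.8\gamma$, which is a contradiction. \qed

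\end{document}
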